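# LIFETIME DISTRIBUTIONS FOR LARGE BIENENSTOCK-COOPER-MUNRO NEURONS UNDER CORRELATED NOISE: THE LYAPUNOV SPECTRUM OF THE UNAVERAGED RULE

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the linearized BCM rule is not averaged over the noise, the inverse lifetimes of the synaptic modes are the Lyapunov exponents of a product of non-isotropic random matrices. We compute their limiting distribution for a learning rate of order $1/N$, letting first time and then the number $N$ of inputs tend to infinity. The noise is independent in time. It consists of a common mode and a part with concentrated quadratic forms, bounded covariance and any limiting spectrum without an atom at zero; logarithmic moment conditions exclude degenerate steps. The answer is a maximum over a convex set in the plane, and it is also the Lyapunov spectrum of online least-squares learning. For Gaussian noise with bounded positive-definite covariance $C$ we also treat the nonlinear rule with mean-square sliding threshold. For large $N$, the weights can decay to zero below the critical learning rate $\eta\,\mathrm{tr}\,C=2/3$ and cannot above it. If $1/2<\eta\,\mathrm{tr}\,C<2/3$, then along a decaying trajectory a positive fraction of the modes of perturbation grow as a power of time.

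## I. INTRODUCTION

When one eye of a young animal is closed, cells in visual cortex lose their response to it [1]. The theory of Bienenstock, Cooper and Munro (BCM) [2,3] explains the loss as a depression driven by the noise that still arrives from the lateral geniculate nucleus. This noise is correlated across cells, and the correlations increase when the retina is silenced [4].

Bazzani, Castellani and Cooper [5] asked how such correlations set the lifetimes of the synapses. They linearized the rule and averaged it over the noise, so that the decay rates became proportional to the eigenvalues of the covariance matrix. For a class of covariances built from a Wigner matrix they computed the eigenvalue distribution, and found a transition beyond which the eigenvalues accumulate at zero. In doing so they set aside the one large eigenvalue that represents the mode common to all inputs, and they held the modification threshold fixed.

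The averaged equation describes the mean weight vector. An individual neuron applies a product of noncommuting random matrices, and its decay rates are given by the Lyapunov exponents of that product [6]. The classical computations of complete Lyapunov spectra use rotational invariance or identically distributed entries [7–9]. Recent work treats a multichannel Schrödinger equation [10] and random recurrent networks [11]. The product that arises here is also that of the least-mean-squares (LMS) algorithm, that is, of online stochastic gradient descent for least squares. Its mean-square behavior is well understood [12–14], but that theory concerns a single vector and does not give the other exponents. The effect of white noise on the BCM rule was studied in [15].

In this paper we compute the limiting distribution of all the exponents, for many inputs and a learning rate of order $1/N$ (Theorem 1). The noise must be independent in time and satisfy the spectral, concentration and moment conditions of Section II. It need not be Gaussian, have a density or have independent components. The common mode turns out not to decouple: a single eigenvalue of the covariance can change the whole distribution. Nevertheless, in an explicit stable range of learning rates, the long-lived tail predicted in [5] is exact (Section IV). For Gaussian noise with bounded covariance we then restore the nonlinearity and the sliding threshold. We find the critical learning rate for decay and the distribution of lifetimes below it (Theorems 2 and 3).

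## II. THE DEPRIVED BCM NEURON WITHOUT AVERAGING

Let $w_n\in\mathbb R^N$ be the weights, $x_n$ the input at step $n$ and $y_n=x_n\cdot w_n$ the activity. The quadratic BCM rule with learning rate $\eta$ and threshold $\theta_n$ is
$$w_{n+1}=w_n+\eta\,x_n\,y_n(y_n-\theta_n).\tag{1}$$
For a fixed threshold $\theta$, linearization at $w=0$ gives
$$w_{n+1}=M_nw_n,\qquad M_n=I-\frac{g_n}{N}x_nx_n^T,\tag{2}$$
with gain $g_n=N\eta\theta$. We allow the gain to be random and of either sign. Let $s_1\ge\dots\ge s_N$ denote singular values. In units of $N$ steps, the decay rates are the almost sure limits
$$\lambda_i=-\lim_{n\to\infty}\frac Nn\log s_i(M_{n-1}\cdots M_0),\qquad \lambda_1\le\dots\le\lambda_N .$$
When $\lambda_i>0$, the lifetime of the $i$-th mode is $1/\lambda_i$.

We write the noise as
$$x_n=\xi_n\mathbf 1+z_n,\qquad \mathbf 1=(1,\dots,1)^T,$$
where the scalar $\xi_n$ is the common mode. The triples $(g_n,\xi_n,z_n)$ are independent copies of $(g,\xi,z)$, whose three entries may depend on one another. We make three assumptions.

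**(A1)** The matrix $C=\mathbb E\,zz^T$ has norm at most a constant $c_+$. Its eigenvalue distribution $\rho_N$ converges weakly to a law $\rho$ with $\rho(\{0\})=0$.

**(A2)** $\sup_{\|Q\|\le1}\mathbb E\,|z^TQz-\mathrm{tr}\,QC|=o(N)$, the supremum being over deterministic matrices.

**(A3)** The law of $(g,\xi)$ does not depend on $N$. The gain is bounded and not almost surely zero, and $q=\mathbb E\,\xi^2<\infty$. Either $\xi=0$ or $\mathbb E\log|g\xi|>-\infty$. Finally, $\mathbb E\log^2\big|1-g|x|^2/N\big|$ is bounded for large $N$.

We put $\bar c=\int c\,d\rho(c)$ and $c_-=\min\operatorname{supp}\rho$.

Condition (A2) is the usual hypothesis of the Marchenko-Pastur theorem for vectors with dependent components [16]. It holds if $z$ is the image, under a matrix of bounded norm, of independent standardized variables with bounded fourth moments. The last condition in (A3) holds if $g|x|^2/N$ stays below a constant smaller than one.

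For Gaussian noise we use the Carbery-Wright inequality [17]: a nonzero polynomial $F$ of degree at most $r$ in Gaussian variables satisfies
$$\mathbb P(|F|\le t\|F\|_2)\le K_r\,t^{1/r}.\tag{3}$$
For a constant gain $g=a$ it gives the last condition in (A3) whenever $q>0$ or $a\bar c\ne1$.

The class of covariances introduced in [5] is
$$\Big(\sqrt{C^0}+m_0\sqrt{\tfrac{1-q}{N}}\,W\Big)^2,\qquad C^0=(1-q)I+q\mathbf 1\mathbf 1^T,\tag{4}$$
where $0\le q<1$ and $W$ is a Wigner matrix, which we take to have finite fourth moments. Gaussian noise with this covariance has the above form for almost every realization of $W$. Here $\xi$ is Gaussian with variance $q$, and $\rho$ is the law of $(1-q)(1+m_0\mu)^2$ with $\mu$ semicircular on $[-2,2]$.

## III. LIFETIME DISTRIBUTIONS

For a function $p(c)$ with values in $[0,1]$, define
$$S(p)=\int c\,p\,d\rho,\qquad R(p)=\int c\sqrt{p(1-p)}\,d\rho .$$
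For $0<\kappa<1$ let
$$\mathcal K_\kappa=\Big\{S(p)+iR:\ \int p\,d\rho=\kappa,\ \ 0\le R\le R(p)\Big\}\subset\mathbb C .$$
This set is convex and compact, because $R(p)$ is concave and weakly upper semicontinuous on $L^2(\rho)$. Its smallest real part, $S_-(\kappa)>0$, is the integral of $c$ over the lowest fraction $\kappa$ of $\rho$.

For $\operatorname{Im}\zeta\ge0$, let $\chi(\zeta)\in[-\infty,\infty)$ be the top Lyapunov exponent of a product of independent copies of the $2\times2$ matrix
$$T(\zeta)=\begin{pmatrix}|1-g\zeta|^2& g^2\xi^2\operatorname{Im}\zeta\\ g^2\xi^2\operatorname{Im}\zeta&|1-g(\zeta+\xi^2)|^2\end{pmatrix}.\tag{5}$$

**Theorem 1.** *Assume (A1)–(A3). For every $0<\kappa<1$,*
$$\lim_{N\to\infty}\ -\frac1N\sum_{i\le\kappa N}\lambda_i=\Lambda(\kappa):=\frac12\max_{\zeta\in\mathcal K_\kappa}\chi(\zeta).\tag{6}$$
*In particular, if $\xi=0$, then*
$$\Lambda(\kappa)=\max_{\zeta\in\mathcal K_\kappa}\mathbb E\log|1-g\zeta|.\tag{7}$$
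*The function $\Lambda$ is concave. The empirical distribution of the $\lambda_i$ converges weakly to the law of $-\Lambda'(U)$, with $U$ uniform on $(0,1)$.*

For a constant gain $a$, the maximum in (7) is attained at the point of $\mathcal K_\kappa$ farthest from $1/a$. As $a\downarrow0$ we get $\Lambda(\kappa)=-aS_-(\kappa)+O(a^2)$, which is the prediction of the averaged rule.

Some condition like (A2) is needed. For $C=I$, formula (7) gives $\Lambda=\frac12\log(1-a(2-a)\kappa)$. If instead $x$ is $\pm\sqrt N$ times a random coordinate vector, the covariance is the same but all the rates are equal.

The proof measures $k$-dimensional volumes in a whole family of metrics at once. As a function of the metric, the logarithmic volume approximately obeys a Hamilton-Jacobi equation, and two explicit test functions bound its growth from above and below. Comparison with test functions is the standard tool for such equations, also in mean-field models [18]. The lower test function is a regularized form of the determinantal minimization used in [19].

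### A. Volumes in a variable metric

**Lemma 1.** *Let $X$ be an $N\times k$ matrix of rank $k$, let $D$ be positive definite, and let $P$ be the orthogonal projection onto the range of $D^{1/2}X$. If $M$ is invertible and $D^{1/2}MD^{-1/2}=I-uv^T$, then*
$$\frac{\det(X^TM^TDMX)}{\det(X^TDX)}=(1-u^TPv)^2+(v^TPv)\,u^T(I-P)u .\tag{8}$$
*The logarithm of this ratio has absolute value at most $2\log(1+|u||v|)+2\big|\log|\det M|\big|$.*

*Proof.* The ratio is the determinant, on the range of $P$, of
$$G^TG+|(I-P)u|^2(Pv)(Pv)^T,\qquad G=I-(Pu)(Pv)^T .$$
We have $\det G=1-u^TPv$ and $G^TPv=(1-u^TPv)Pv$. The determinant formula for a rank-one perturbation gives (8), by continuity also when $\det G=0$.

The matrix $I-uv^T$ is the identity on a hyperplane. Hence all its singular values except $s_1\ge1\ge s_N$ equal one, and $s_1s_N=|\det M|$. The ratio lies in $[s_N^2,s_1^2]$, which gives the bound. ∎

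Fix $\kappa$, put $k=\lfloor\kappa N\rfloor$ and write $\mathrm{tr}_N=N^{-1}\mathrm{tr}$. For a real function $h=h(C)$ of the matrix $C$, take $D=e^h$ and define
$$\psi_X(h)=\frac1N\log\det(X^Te^hX),$$
$$S=\mathrm{tr}_N(PC),\qquad A=\mathrm{tr}_N(PCe^{-h}),\qquad B=\mathrm{tr}_N\big((I-P)Ce^{h}\big).$$
In the direction of another function $f$ of $C$, the derivatives are
$$P'=\tfrac12\big[(I-P)fP+Pf(I-P)\big],\quad \psi_X'=\mathrm{tr}_N(Pf),\quad \psi_X''=\mathrm{tr}_N\big(Pf(I-P)f\big).\tag{9}$$
Since $P$ has rank $k$, we have $S\ge S_-(\kappa)-o(1)$ and $\mathrm{tr}_N((I-P)C)\ge S_-(1-\kappa)-o(1)$. So for $\|h\|\le L$ and large $N$, the numbers $A$ and $B$ are bounded above and away from zero, uniformly in $X$.

Call a function $\Phi$ from the closed upper half plane to $[-\infty,\infty)$ *admissible* if it has the following properties.

1. It is upper semicontinuous, and it is finite and continuous on the open half plane.
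2. $\Phi(S+iR)$ is nondecreasing in $R$ and tends to $+\infty$ with $R$, uniformly for bounded $S$.
3. Its maximum $\Phi_*$ on $\mathcal K_\kappa$ equals its supremum over the nonreal points of $\mathcal K_\kappa$.

For such a function put $H_X(h)=\Phi(S+i\sqrt{AB})$.

**Lemma 2.** *Assume (A1) and let $\Phi$ be admissible. For each $N$, let $X_n$ be $N\times k$ matrices of rank $k$ and let $\omega_n\in[0,1]$, both adapted to a filtration $\mathcal F_n$. Put*
$$\tau_n=\frac1N\sum_{m<n}\omega_m,\qquad V_n(h)=\psi_{X_n}(h)-\frac1N\sum_{m<n}\omega_mH_{X_m}(h).$$
*Suppose that for each $L$ there are numbers $\epsilon_N(L)\to0$ such that, for every deterministic $h$ with $\|h\|\le L$ and every stopping time $\sigma$,*
$$\mathbb E\Big[\sup_{n\ge\sigma,\ \tau_n\le\tau_\sigma+1}|V_n(h)-V_\sigma(h)|^2\,\Big|\,\mathcal F_\sigma\Big]\le\epsilon_N(L)\quad\text{on }\{\sigma<\infty\}.\tag{10}$$
*Then almost surely on $\{\tau_n\to\infty\}$,*
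$$\limsup_{n\to\infty}\big|\psi_{X_n}(0)/\tau_n-\Phi_*\big|\le\delta_N ,$$
*where $\delta_N\to0$ is deterministic and depends on the process only through the bounds $\epsilon_N(L)$.*

*Proof.* Fix $\varepsilon>0$. We shall choose small numbers $\beta,\ell,\delta$ in this order, and then take $N$ large. Put $L=1+1/\beta$.

Divide $[0,c_+]$ into $r$ intervals of length at most $\ell$, with no division point at an atom of $\rho$. Let $E_j$ be the corresponding spectral projections of $C$, and restrict to $h=\sum h_jE_j$. Intervals with $E_j=0$ play no role. By (9),
$$\partial_j\psi_X(h)=\mathrm{tr}_N(PE_j)=p_j\,\mathrm{tr}_NE_j,\qquad 0\le p_j\le1 .$$
Regard $h$ and $p$ as step functions of $c$, and write $\langle\cdot\rangle$ for integration against $\rho_N$. Then $\langle p\rangle=k/N$. For $\|h\|\le L$ we have, with errors at most $\ell e^L$,
$$S\simeq\langle cp\rangle,\qquad A\simeq\langle cpe^{-h}\rangle,\qquad B\simeq\langle c(1-p)e^{h}\rangle.\tag{11}$$

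*Step 1: the upper test function.* Let
$$F^+(X)=\max_h\Big[\psi_X(h)-\big\langle\tfrac12\log(1+e^{2h})+\tfrac\beta2h^2\big\rangle\Big].$$
At a maximizer, $p=\tilde p+\beta h$ with $\tilde p=e^{2h}/(1+e^{2h})$. Since $0\le p\le1$, this forces $\beta|h|\le e^{-2|h|}$, and in particular $|h|\le1/\beta$. The number $s=\beta|h|e^{|h|}$ satisfies $s\le e^{-|h|}$ and $s\le\beta e^{2|h|}$, so $s\le\beta^{1/3}$. Also
$$\tilde p\,e^{-h}=(1-\tilde p)\,e^{h}=\sqrt{\tilde p(1-\tilde p)} .$$
By (11), up to errors $O(\beta^{1/3}+\ell e^L)+o(1)$, we therefore have $S=S(\tilde p)$, $A=B=R(\tilde p)$ and $\int\tilde p\,d\rho=\kappa$.

The function $\sqrt{p(1-p)}$ is Hölder continuous, so correcting the mass of $\tilde p$ to exactly $\kappa$ changes $S(\tilde p)$ and $R(\tilde p)$ only slightly. Thus $S+i\sqrt{AB}$ is as close as we wish to $\mathcal K_\kappa$. Upper semicontinuity gives, for all $X$,
$$H_X(h)\le\Phi_*+\varepsilon\quad\text{at every maximizer.}\tag{12}$$

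*Step 2: the lower test function.* Choose $p^*$ of mass $\kappa$ with $R(p^*)>0$ and $\Phi(S(p^*)+iR(p^*))>\Phi_*-\varepsilon/2$. Let $\bar p$ be the step function of its $\rho$-averages over the intervals, with value $\kappa$ on intervals of measure zero. Then $S(\bar p)=S(p^*)+O(\ell)$, and concavity gives $R(\bar p)\ge R(p^*)-O(\ell)$. Let
$$F^-(X)=\min_h\Big[\psi_X(h)-\langle\bar p\,h\rangle+\tfrac\beta2\langle h^2\rangle\Big].$$
At the minimizer, $p=\bar p-\beta h$. Hence $|h|\le1/\beta$ and $\langle\beta h\rangle=o(1)$. The Cauchy-Schwarz inequality gives
$$\langle cpe^{-h}\rangle\,\langle c(1-p)e^h\rangle\ge\big\langle c\sqrt{p(1-p)}\big\rangle^2 .$$
By continuity and monotonicity of $\Phi$, there is $t>0$, independent of $\beta$, such that $\langle|\beta h|\rangle\le5t$ implies $H_X(h)\ge\Phi_*-\varepsilon$ for small $\ell$ and large $N$.

Suppose instead that $\langle|\beta h|\rangle>5t$. The positive and negative parts of $\beta h$ then both have mean at least $2t$. So each of the sets $\{\beta h\ge t\}$ and $\{\beta h\le-t\}$ has $\rho_N$-measure at least $t$. On the first set $1-p\ge t$, and on the second $p\ge t$. It follows that
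$$A,\ B\ \ge\ \tfrac12\,t\,e^{t/\beta}S_-(t)-\ell e^L .$$
For small $\beta$, property 2 makes $H_X(h)$ larger than $\Phi_*$. In both cases,
$$H_X(h)\ge\Phi_*-\varepsilon\quad\text{at the minimizer.}\tag{13}$$

*Step 3: evolution in time.* In this step $K$ denotes constants that may depend on $\beta$ and $\ell$, but not on $\delta$ or $N$. Let $\sigma_0=0$, and let $\sigma_{j+1}$ be the first $n$ with $\tau_n\ge\tau_{\sigma_j}+\delta$. Put
$$\Delta_j=\sup\big\{|V_n(h)-V_{\sigma_j}(h)|:\ \sigma_j\le n\le\sigma_{j+1},\ h\in[-L,L]^r\big\},$$
with $\Delta_j=0$ if $\sigma_j=\infty$. By (9), the functions $\psi_X$ and $H_X$ are equicontinuous on this cube, uniformly in $X$ and large $N$. Applying (10) on a finite net gives $\mathbb E[\Delta_j^2\mid\mathcal F_{\sigma_j}]\le\epsilon_N'$, with $\epsilon'_N\to0$.

Since $|H_X|\le K$ on the cube, any two of the functions $\psi_{X_n}$ in block $j$ differ there by at most $K\delta+2\Delta_j$. Their second derivatives in each coordinate lie in $[0,1]$.

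If $\Delta_j\le\delta$, difference quotients with step $\sqrt\delta$ show that their gradients differ by at most $K\sqrt\delta$ on $\{\|h\|\le1/\beta\}$. The right sides of (11) are linear in the gradient, with bounded coefficients. So for small $\ell$ and $\delta$, the values $H_{X_n}(h)$ in the block differ by at most $\varepsilon$. If $\Delta_j>\delta$, they differ by at most $K\le K\Delta_j/\delta$.

Write $X=X_{\sigma_j}$, $X'=X_{\sigma_{j+1}}$ and $t_j=\tau_{\sigma_{j+1}}-\tau_{\sigma_j}\in[\delta,2\delta]$. In either case,
$$\big|\psi_{X'}(h)-\psi_X(h)-t_jH_{X'}(h)\big|\le\varepsilon t_j+K\Delta_j\qquad\text{for }\|h\|\le1/\beta .$$
Use this at the maximizer for $F^+(X')$ and at the minimizer for $F^-(X')$. With (12) and (13) we obtain
$$F^+(X')-F^+(X)\le(\Phi_*+2\varepsilon)t_j+K\Delta_j,$$
$$F^-(X')-F^-(X)\ge(\Phi_*-2\varepsilon)t_j-K\Delta_j .$$

Now sum over the blocks, noting that $|F^\pm(X)-\psi_X(0)|\le K$. The strong law for martingales gives $\limsup_J J^{-1}\sum_{j<J}\Delta_j\le\sqrt{\epsilon_N'}$ almost surely. The Borel-Cantelli lemma gives $\Delta_j/j\to0$, which controls the times inside a block. The upper limit in the lemma is therefore at most $2\varepsilon+K\sqrt{\epsilon_N'}/\delta$. Since $\varepsilon$ was arbitrary, the lemma follows. ∎

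### B. Proof of Theorem 1

*The function $\chi$ is admissible.* It is the infimum over $\nu$ of the upper semicontinuous functions $\nu^{-1}\mathbb E\log\|T_\nu\cdots T_1\|$, so it is upper semicontinuous. It is nondecreasing in $R=\operatorname{Im}\zeta$ because the entries of $T$ are. For real $g$,
$$|1-g\zeta|\ge\max\big(R/|\zeta|,\ |g|R\big).\tag{14}$$
Since $\chi\ge\mathbb E\log|1-g\zeta|^2$, this gives the growth required in property 2.

Next let $\zeta$ range over a compact subset of the open half plane. We claim that, uniformly in $\nu$ and in the probability vector $Z$,
$$\mathbb E\log\big[(1,1)\,T_\nu\cdots T_1Z\big]=\nu\chi(\zeta)+O(1).\tag{15}$$
If $\xi=0$, then $T$ is scalar and there is no error. Otherwise let $r_j$ be the ratio of the largest entry of $T_j$ to the smallest. By (A3) and (14), $\mathbb E\log r_j$ is bounded. All entries of the product are within a factor $r_1r_\nu$ of one another. The expected logarithm of their sum is subadditive in $\nu$, and that of the upper left entry is superadditive. Thus $\nu\chi$ lies between these two expectations, which differ by $O(1)$. This proves (15). It also shows that $\chi$ is a locally uniform limit of continuous functions on the open half plane.

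For property 3, suppose that $R(p)=0$ and put $p_t=(1-t)p+t\kappa$. Then $S(p_t)-S(p)=O(t)$, while $R(p_t)$ is at least a positive multiple of $\sqrt t$. Let $s=(S(p_t)-S(p))^2/R(p_t)^2$, so that $s=O(t)$. The Cauchy-Schwarz inequality gives
$$T(S(p))\le(1+s)\,T\big(S(p_t)+iR(p_t)\big)$$
entry by entry. Letting $t\to0$, and using monotonicity in $R$, proves property 3.

*One step of the product.* Let $\mathbf e=\mathbf 1/\sqrt N$. We replace $C$ by its compression to $\mathbf e^\perp$. This is a change of rank at most two, so it preserves $\rho$ and the estimate in (A2). Thus we may assume $C\mathbf e=0$.

Fix $h$ with $\|h\|\le L$. Let $D_d$ equal $e^h$ on $\mathbf e^\perp$ and $d$ on $\mathbf e$, with $d$ in a compact subset of $(0,\infty)$. The choice $d=e^{h(0)}$ gives $e^h$. We have
$$\det(X^TD_dX)=Z^0+dZ^1,\qquad Z^0,Z^1\ge0 .$$
Differentiating in $d$ shows that the projection $P$ belonging to $D_d$ satisfies
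$$\pi:=\mathbf e^TP\mathbf e=\frac{dZ^1}{Z^0+dZ^1}.$$
Changing $d$, or applying one matrix $M_n$, changes $P$ by a matrix of rank at most two. It therefore changes $S,A,B$ by $O(1/N)$.

Apply Lemma 1 with $u=gD_d^{1/2}x/N$ and $v=D_d^{-1/2}x$. Write $o_P(1)$ for errors that tend to zero in probability, uniformly in $X$ and $h$. Condition (A2) for matrices of rank one shows that the cross terms between $\xi\mathbf 1$ and $z$ are negligible. Hence
$$u^TPv=g(S+\xi^2\pi)+o_P(1),\qquad N^{-1}v^TPv=A+\xi^2\pi/d+o_P(1),$$
$$N\,u^T(I-P)u=g^2\big(B+\xi^2d(1-\pi)\big)+o_P(1).$$
In (8) the terms in $\pi^2$ cancel. With $\zeta=S+i\sqrt{AB}$, the ratio becomes
$$(1-\pi)\Big[|1-g\zeta|^2+d\,g^2\xi^2A\Big]+\pi\Big[|1-g(\zeta+\xi^2)|^2+\frac{g^2\xi^2B}{d}\Big]+o_P(1).$$
Multiply by $Z^0+dZ^1$ and use two values of $d$. The vector $Z=(Z^0,Z^1)^T$ is then seen to transform as
$$Z\mapsto G\,T(\zeta)\,G^{-1}Z+o_P(1)|Z|,\qquad G=\mathrm{diag}(\sqrt B,\sqrt A).\tag{16}$$

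*Verification of (10).* Let $X_n=M_{n-1}\cdots M_0X_0$ and $\omega_n=1$. Fix $\nu$, condition on $\mathcal F_n$, and iterate (16) $\nu$ times with $S,A,B$ frozen at time $n$. By (14) the diagonal entries of $T$ are bounded away from zero in probability, so we may take logarithms.

We may also take expectations. Indeed, the increments of $N\psi_{X_n}(h)$ have bounded conditional second moments, by Lemma 1 and (A3). The logarithms of the comparison products are dominated by a fixed integrable variable, by (14) and (A3). From (15) we obtain
$$\big|\mathbb E\big[N(V_{n+\nu}(h)-V_n(h))\mid\mathcal F_n\big]\big|\le K+o(1),$$
where $K$ does not depend on $\nu$, and $o(1)$ refers to $N\to\infty$ at fixed $\nu$.

Divide the $N$ steps after $\sigma$ into groups of length $\nu$. The conditional means contribute at most $K/\nu+o(1)$ to $|V_n-V_\sigma|$. By Doob's inequality, the maximum of the martingale part has second moment $O(\nu/N)$. The largest fluctuation inside a group obeys the same bound, as we see by summing second moments over the groups. Since $\nu$ is arbitrary, (10) holds.

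*Conclusion.* Apply Lemma 2 with $\Phi=\chi$ to each of the $\binom Nk$ coordinate frames $X_0$. By the Cauchy-Binet formula, the sum of $\det(X_n^TX_n)$ over these frames lies between $(s_1\cdots s_k)^2$ and $\binom Nk(s_1\cdots s_k)^2$. Since $\tau_n=n/N$, this proves (6).

The partial sums of $-\lambda_i$ are concave in $k$. So $\Lambda$ is concave, and $\lambda_{\lfloor\kappa N\rfloor}\to-\Lambda'(\kappa)$ wherever the derivative exists. This gives the weak convergence. ∎

### C. Self-consistent equations

Let $\xi=0$, and suppose that the maximum in (7) is attained at a nonreal point $\zeta$. Then $\zeta$ also maximizes the linearization of (7) over the convex set $\mathcal K_\kappa$. Introduce a multiplier $\lambda$ for the constraint $\int p\,d\rho=\kappa$. The number $\Omega=p+i\sqrt{p(1-p)}$ lies on the circle $|\Omega-\frac12|=\frac12$, and maximizing over it for each $c$ gives
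$$\gamma=\mathbb E\frac g{1-g\zeta},\qquad \Omega(c)=\frac12\Big(1+\frac{|\lambda-\gamma c|}{\lambda-\gamma c}\Big),\qquad \zeta=\int c\,\Omega\,d\rho,\qquad \kappa=\operatorname{Re}\int\Omega\,d\rho .$$
Varying the mass of $p$ and using the concavity of $\Lambda$ shows that $\lambda=-\Lambda'(\kappa)$. These equations have the form of the gap and number equations of Bardeen, Cooper and Schrieffer [20], with the decay rate in the role of the chemical potential.

## IV. RESULTS FOR THE WIGNER CLASS OF COVARIANCE MATRICES

In this section (A1)–(A3) hold with a constant gain $g=a>0$. If $\xi=0$, put $b=a$. Otherwise assume $a\,\mathbb E\,\xi^4<2q$ and put
$$b=a\Big(1+\frac{aq^2}{2q-a\,\mathbb E\,\xi^4}\Big).$$
For $\zeta=S+iR\in\mathcal K_\kappa$ we have $S\le c_+\kappa$ and $R^2\le\bar cS$. Expanding (5), we find that for small $\kappa$ the larger eigenvalue of $\mathbb E\,T(\zeta)$ is
$$1-2a\big(S-\tfrac b2R^2\big)+O(\kappa S).\tag{17}$$
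By Jensen's inequality, $\chi(\zeta)$ is at most the logarithm of this eigenvalue.

We first look at the common mode. Take $m_0=0$ in (4), with $\xi=\pm\sqrt q$ symmetric and $z$ an independent Gaussian vector of covariance $(1-q)I$. Let $0<a<2$ and $a\ne1$. The matrix $T$ is then deterministic, and $2\Lambda(\kappa)$ is the logarithm of its larger eigenvalue at
$$\zeta=(1-q)\big(\kappa+i\sqrt{\kappa(1-\kappa)}\big).$$
For $q>0$ this eigenvalue strictly exceeds $|1-a\zeta|^2$. So the common mode increases $\Lambda(\kappa)$ for every $\kappa$, although it does not affect the limiting spectrum of the covariance. By (17), the lower edge of the distribution of rates is
$$a(1-q)\,\frac{2-a}{2-aq},$$
whereas the averaged rule predicts the single rate $a(1-q)$.

The longest lifetimes behave differently when the spectrum reaches zero.

**Corollary.** *Under the assumptions of this section, suppose that $b\bar c<2$. If $c_->0$, the limiting distribution of rates is supported in $[\,ac_-(1-b\bar c/2),\infty)$. If $c_-=0$, then*
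$$-\Lambda(\kappa)\sim aS_-(\kappa)\qquad(\kappa\to0).$$

*Proof.* The first claim follows from (17), the inequalities $R^2\le\bar cS$ and $S\ge c_-\kappa$, and the concavity of $\Lambda$.

For the second, the real point $\zeta=S_-(\kappa)$ gives $\Lambda(\kappa)\ge\log(1-aS_-(\kappa))$. For the opposite bound, fix a small $\varepsilon$ and write $S=S_1+S_2$, where $S_1$ is the contribution of $c\le\varepsilon$. The Cauchy-Schwarz inequality gives $R\le\sqrt{\varepsilon S_1}+\sqrt{\bar cS_2}$. Since $b\bar c<2$, for $\kappa\le\varepsilon$ we have
$$S-\tfrac b2R^2-O(\kappa S)\ge(1-K\varepsilon)S_1+k_0S_2,$$
with $K$ and $k_0\in(0,1)$ independent of $\varepsilon$. Once the $\kappa$-quantile of $\rho$ is below $k_0\varepsilon$, the right side is smallest when $p$ fills the bottom of the spectrum. Its value is then $(1-K\varepsilon)S_-(\kappa)$. Let $\kappa\to0$ and then $\varepsilon\to0$. ∎

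For Gaussian noise with covariance (4) we have $\bar c=(1-q)(1+m_0^2)$, and the conditions on the gain become
$$3aq<2,\qquad a\bar c\,(1-aq)<2-3aq,$$
with $a\bar c\ne1$ if $q=0$. In this range the limiting rates are bounded away from zero when $m_0<1/2$.

When $m_0>1/2$, $S_-(\kappa)$ is asymptotic to a multiple of $\kappa^3$. Since $\Lambda'$ is monotone, the relation in the corollary can be differentiated. The limiting fraction of modes with rate at most $\lambda$ is therefore asymptotic to
$$\frac{\sqrt{4m_0^2-1}}{\pi m_0^2}\sqrt{\frac{\lambda}{a(1-q)}}\qquad(\lambda\downarrow0).$$
Thus, in this range of gains, the transition found in [5] and the amplitude of its long-lived tail are both exact for the unaveraged rule.

## V. GENERALIZATION TO A SLIDING THRESHOLD

We return to the nonlinear rule (1), for a neuron whose inputs all carry noise. The $x_n$ are now independent centered Gaussian vectors with positive-definite covariance $C$, and $w_0\ne0$. The threshold is the mean square activity [3],
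$$\theta_n=w_n^TCw_n,\qquad\text{and we put}\qquad\tau_n=\eta\sum_{m<n}\theta_m .$$
Near $w=0$ the mean update is cubic in $w$, while its fluctuation is quadratic. The two then affect $\log|w|$ at the same order, however small the weights are.

**Theorem 2.** *In the setting just described, let $N$ be arbitrary.*

*(a) If $\eta(\mathrm{tr}\,C+4\|C\|)<2/3$, then $\mathbb P(w_n\to0)\to1$ as $w_0\to0$. Almost surely on $\{w_n\to0\}$, we have $|w_n|=n^{-1/2+o(1)}$, and $\tau_n/\log n$ is eventually bounded above and away from zero.*

*(b) If $\eta(\mathrm{tr}\,C-6\|C\|)>2/3$, then $\mathbb P(w_n\to0)=0$.*

*Proof.* We use a logarithmic Lyapunov function, as in [21]. Let $Y$ be a Gaussian polynomial of bounded degree with $\|Y\|_2\le1/2$. Then
$$\mathbb E\big|\log|1+Y|-Y+\tfrac12Y^2\big|\le K\|Y\|_2^3,\qquad \mathbb E\log^2|1+Y|\le K\|Y\|_2^2.\tag{18}$$
On $\{|Y|\le1/2\}$ this follows from Taylor's formula and the equivalence of moments of Gaussian polynomials. The complement has probability $O(\|Y\|_2^{12})$, and $\log|1+Y|$ has bounded fourth moment by (3).

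Let $D$ be a positive-definite function of $C$ and put $Q_n=w_n^TDw_n$. Almost surely $Q_n\ne0$ for all $n$. Dropping the index $n$ on the right,
$$\frac{Q_{n+1}}{Q_n}=1+\frac{2\eta\,y(y-\theta)\,x^TDw+\eta^2y^2(y-\theta)^2\,x^TDx}{Q}.$$
Odd moments of $x$ vanish, and $\mathbb E[y^4xx^T]=3\theta^2C+12\theta\,Cww^TC$. So by (18) the conditional mean of $\log(Q_{n+1}/Q_n)$ is
$$\frac{\eta\theta}{Q}\Big[-2w^TCDw+3\eta\theta\,\mathrm{tr}(CD)+12\eta\,w^TC^2Dw-\frac{6\eta\theta\,w^TCD^2w+24\eta(w^TCDw)^2}{Q}\Big]+O(|w|^3),\tag{19}$$
and its conditional variance is $O(\theta)$. Here the implied constants may depend on $N$.

For $D=I$ the bracket equals
$$\theta\big[-2+3\eta\,\mathrm{tr}\,C+\eta(12r_2-30r_1)\big],\qquad r_1=\frac{\theta}{|w|^2},\quad r_2=\frac{w^TC^2w}{\theta}.$$
Since $0\le r_1\le r_2\le\|C\|$, the number $12r_2-30r_1$ lies in $[-18\|C\|,12\|C\|]$. So in a small ball about zero, the drift of $\log|w_n|^2$ is comparable to $-\theta_n$ in case (a) and to $+\theta_n$ in case (b).

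Let $\mathcal M_n$ be the martingale formed by the centered increments of $\log|w_n|^2$ at the times when $w_n$ is in this ball. Consider a trajectory that eventually stays in the ball. If $\sum\theta_n$ were finite, $\log|w_n|^2$ would have a finite limit, which contradicts $\theta_n\to0$. Hence $\tau_n\to\infty$, and the strong law gives $\mathcal M_n=o(\tau_n)$. In case (b) this forces $|w_n|\to\infty$, a contradiction. In case (a) it gives $w_n\to0$.

The Dubins-Savage inequality [22] states that
$$\mathbb P\big(\mathcal M_n\ge s+t\langle\mathcal M\rangle_n\text{ for some }n\big)\le\frac1{1+st},$$
where $\langle\mathcal M\rangle$ is the predictable variance. In case (a), take $t$ small and fixed, and let $s\to\infty$. This shows that the probability of ever leaving the ball tends to zero with $w_0$.

Finally, on $\{w_n\to0\}$ let $-G_n$ be the accumulated drift. Then $G_n$ is comparable to $\tau_n$, and $\log|w_n|^2\sim-G_n$. Consequently $G_{n+1}-G_n=e^{-(1+o(1))G_n}$. The increments of $e^{(1+\varepsilon)G_n}$ thus tend to infinity and those of $e^{(1-\varepsilon)G_n}$ tend to zero, so $G_n\sim\log n$. ∎

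For white noise $C=cI$ we have $r_1=r_2=c$, and the same proof gives the exact threshold $\eta c(N-6)=2/3$. Under (A1) with $\eta=a/N$, the two conditions of Theorem 2 meet at $a\bar c=2/3$ as $N\to\infty$.

The lifetimes of perturbations of the initial weights are described by the Jacobian $J_n=\partial w_n/\partial w_0$. For $b>0$ define
$$\lambda_*(b)=\sup\Big\{\lambda<c_-:\ \frac b2\int\frac{c^2\,d\rho}{c-\lambda}<1\Big\}.$$
This number is negative exactly when $b\bar c>2$. Equations of this type govern the mean-square decay of stochastic gradient descent [13].

**Theorem 3.** *In the setting of this section, assume (A1) and let $\eta=a/N$ with $0<a\bar c<2/3$. For $0<\kappa<1$ put*
$$\Gamma(\kappa)=\max_{\zeta\in\mathcal K_\kappa}\operatorname{Re}\,(-\zeta-2a\zeta^2).$$
*There are deterministic $\delta_N\to0$ such that, almost surely on $\{w_n\to0\}$,*
$$\limsup_{n\to\infty}\Big|\frac1{N\tau_n}\sum_{i\le\kappa N}\log s_i(J_n)-\Gamma(\kappa)\Big|\le\delta_N.\tag{20}$$
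*The function $\Gamma$ is concave and $\Gamma'(0+)=-\lambda_*(4a)$. If in addition the smallest eigenvalue of $C$ tends to $c_-$, then on the same event*
$$\limsup_{n\to\infty}\Big|\frac{\log n}{\tau_n}-2\lambda_*(3a)\Big|\le\delta_N.\tag{21}$$

*Proof.* The Jacobian of one step is almost surely invertible and equals
$$M=I-\eta\,x\big[(\theta-2y)x+2yCw\big]^T .$$
With $D=e^h$ and $P$ as in Section III, put
$$\hat S=\frac{x^TD^{1/2}PD^{-1/2}x}N,\qquad \hat A=\frac{|PD^{-1/2}x|^2}N,\qquad \hat B=\frac{|(I-P)D^{1/2}x|^2}N .$$
For $\|h\|\le L$ these differ from $S,A,B$ by $O(N^{-1/2})$ in every fixed moment. By Lemma 1 the ratio of determinants is $1+Y$, where
$$Y=4ay\hat S-2a\theta\hat S-4\eta\,y\,x^TD^{1/2}PD^{-1/2}Cw+4a^2y^2(\hat S^2+\hat A\hat B)+O(|w|^3)$$
in $L^2$. The first term is odd in $x$, so it has mean zero. The third has mean $O(\theta/N)$, because $|Cw|^2\le c_+\theta$.

Choose a radius $r_N$ so small that, for $|w|\le r_N$ and $\|h\|\le N$, all the remainders of order $|w|^3$ are at most $\theta/N$, and $a\theta\le1$. In this ball (18) gives
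$$\mathbb E\log(1+Y)=a\theta\big[-2S+4a(AB-S^2)+O(N^{-1/2})\big],\qquad \mathbb E\log^2(1+Y)\le K\theta,$$
with constants that depend on $L$ but not on $N$.

When $|w_n|\le r_N$, put $\omega_n=a\theta_n$. At other times put $\omega_n=0$ and replace $M_n$ by $I$. Doob's inequality gives (10) for the modified product, with $\epsilon_N=O(1/N)$ and with the admissible function
$$\Phi(S+iR)=-2S+4a(R^2-S^2).$$
On $\{w_n\to0\}$ only finitely many factors have been modified, so $\log s_i$ and $\tau_n$ change by bounded amounts. Also $\tau_n\to\infty$ by Theorem 2. Lemma 2 and the Cauchy-Binet formula now give (20). Since $\{w_n\to0\}$ has positive probability for small $w_0$, the concavity of $\Gamma$ follows as before.

For the remaining statements we need one observation. If $\lambda>\lambda_*(b)$, then $f(c)=c/\max(c-\lambda,\varepsilon)$ satisfies, for small $\varepsilon>0$,
$$(c-\lambda)f\le c,\qquad \frac b2\int cf\,d\rho>1.\tag{22}$$

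Take $b=4a$. We have $-\Gamma(\kappa)=\min_p\big[S(p)-\frac b2R(p)^2\big]+O(\kappa^2)$. If $\lambda<\lambda_*(b)$, the Cauchy-Schwarz inequality gives
$$R(p)^2\le\int\frac{c^2\,d\rho}{c-\lambda}\int(c-\lambda)\,p\,d\rho\le\frac2b\big(S(p)-\lambda\kappa\big),$$
so the minimum is at least $\lambda\kappa$. If $\lambda>\lambda_*(b)$, take $p=\kappa f^2/\int f^2d\rho$. By (22), the minimum is at most $\lambda\kappa$ for small $\kappa$. Hence $\Gamma'(0+)=-\lambda_*(4a)$.

For (21), use (19) with $D=f(C)$, where $f$ is continuous and bounded above and away from zero on the spectrum. In a sufficiently small ball, the drift of $\log Q_n$ divided by $\eta\theta_n$ is
$$\frac{w^T\big[-2CD+3a\,\mathrm{tr}_N(CD)\,C\big]w}{w^TDw}+O(1/N).$$
If $0<\lambda<\lambda_*(3a)$, the choice $f=c/(c-\lambda)$ makes this at most $-2\lambda+O(1/N)$ for large $N$. If $\lambda>\lambda_*(3a)\ge0$, take the maximum of $1$ and the function in (22) with $b=3a$. It still satisfies (22), and it makes the expression at least $-2\lambda-O(1/N)$. The martingale part is $o(\tau_n)$, and $\log Q_n\sim-\log n$ by Theorem 2. This proves (21). ∎

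If $1/2<a\bar c<2/3$, then $\Gamma'(0+)>0$. For large $N$, a positive fraction of the singular values of $J_n$ therefore grow as a power of $n$ on the event that the weights vanish. The averaged rule shows neither this threshold nor the one at $2/3$.

Suppose also that the smallest eigenvalue of $C$ tends to $c_->0$, as it does in (4) with $q=0$ and $m_0<1/2$. Then (20) and (21) give a continuum of power laws. Wherever $\Gamma'$ exists,
$$s_{\lfloor\kappa N\rfloor}(J_n)=n^{-\alpha(\kappa)+o(1)},\qquad \alpha(\kappa)=-\frac{\Gamma'(\kappa)}{2\lambda_*(3a)},$$
where $o(1)$ vanishes as $n\to\infty$ and then $N\to\infty$. For $C=I$ this is $\alpha(\kappa)=(1-2a+8a\kappa)/(2-3a)$.

## VI. CONCLUSIONS

Under (A1)–(A3), we have determined the limiting distribution of synaptic decay rates for the unaveraged linear BCM rule, and with it the Lyapunov spectrum of the LMS algorithm. The common mode of the noise enters through a $2\times2$ matrix product. In the stable range of Section IV, the long-lived modes found in [5] survive with the predicted density. For Gaussian noise with bounded covariance and a sliding threshold, there are two critical learning rates in the limit of many inputs. Perturbations along decaying trajectories begin to grow in a positive fraction of directions at $\eta\,\mathrm{tr}\,C=1/2$, and decay becomes impossible above $2/3$.

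The results on lifetimes concern limiting distributions and do not locate isolated exponents. We have not treated noise correlated in time, lateral connections, or the lifetimes for a sliding threshold in the presence of a common mode.
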